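# Function-Preserving Reparameterization Can Make Fine-Tuning Run Any Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can the fastest function-preserving copy of a released model be fine-tuned? This number, the orbit ceiling, limits every symmetry-invariant certificate of tamper resistance. We determine it for large transformers. For almost every weight vector of a pre-norm softmax transformer, and every learning algorithm polynomially smaller than the model, some change of basis inside the attention heads makes plain SGD execute that algorithm. The change leaves the released function intact and is chosen before the task or its data are known. After one warm-up update on a fixed text, the model agrees with the algorithm on every input, after every update, for every training stream within the algorithm's horizon. All parameters are trained, at any sufficiently small constant step size. Whenever an optimal learner fits in the model, the orbit ceiling therefore equals one plus the Bayesian sample complexity of the task given the release. In a parity example, each bit of task information saves exactly one update. The results hold in exact arithmetic and use ill-conditioned changes of basis.

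## 1 Introduction

Anyone holding a model's weights can fine-tune away its safeguards (Qi et al., 2023). Defenses such as pretraining data filtering are therefore judged by how many updates an attacker needs to acquire a harmful capability (O'Brien et al., 2025). A certificate of tamper resistance is a lower bound on that number.

Rosati et al. (2026b) observe that parameter symmetries preserve information while changing gradient descent. An invariant certificate consequently cannot exceed the recovery time of the fastest model on the release's orbit. They show that this *orbit ceiling* is one for a scalar model, and find experimentally that query–key rescaling changes recovery times in transformers. They leave the ceiling of a deep network undetermined, and point to constraints on the training dynamics as a route to certification.

We show that, over the full orbit of a generic large transformer, the training dynamics impose no obstacle to learning. **The choice of coordinates alone can select the learning algorithm that SGD runs** (Theorem 2.2). The coordinates depend on neither the task nor the attack data, so the attacker needs no advance knowledge of the capability. What remains to be certified is the difficulty of the learning problem, given what the weights reveal about it (Corollary 6.1).

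Symmetries are known to affect optimization (Neyshabur et al., 2015; Kim, 2026). They have been used to accelerate training (Zhao et al., 2022), slow it (Rosati et al., 2026a), evade audits (Merrill and Medley, 2026), and disrupt dormant behaviors (Khen et al., 2026). These works do not identify which learning rules occur on an orbit.

The closest results in that direction are the universality theorems of Abbe and Sandon (2020) and Abbe et al. (2021); see also Finn and Levine (2018) and Welper (2020). They design a network and an initialization on which gradient descent simulates a given learner. We borrow from the first two the idea of a saturated circuit that steers gradients into memory weights. Here the network is given, and we may not change the function it computes, any attention pattern, or any residual activation. Unlike Abbe et al., we obtain no bound on numerical precision.

The proof has three parts. A change of basis lets the warm-up update write chosen low-rank matrices into attention heads (§3). These matrices can implement a circuit whose value is a prediction and whose gradient encodes the current input (§4). Later updates leave the circuit intact and record the examples in an embedding vector (§5). We then compute the orbit ceiling (§6).

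## 2 Formalizing Fine-Tuning on an Orbit

**Model.** Consider a causal transformer of width $d$, with $L$ layers and $H$ heads per layer, each of dimension $r\le d$. Fix $\varsigma>0$ and let $\nu(h)=h/\sqrt{\|h\|^2+\varsigma}$. The input at position $t$ is $h_t^1=e_t+p_t$, the sum of learned token and position embeddings. Layer $l$ computes

$$
x_t=\nu(h^l_t),\qquad
\bar x_{a,t}=\sum_{s\le t}\operatorname{softmax}_s\big(x_t^\top W_{Q,a}^\top W_{K,a}x_s\big)\,x_s,
$$

$$
h'_t=h^l_t+\sum_a W_{O,a}W_{V,a}\bar x_{a,t},\qquad
h_t^{l+1}=h'_t+\mathrm{MLP}_l(\nu(h'_t)).
$$

The MLPs have any width and a real-analytic activation, such as GELU or SiLU. The logits are $W_U\nu(h_t^{L+1})$. No weights are tied, and $\theta$ collects all of them.

The vocabulary contains four tokens $\diamond,+,-,\#$. An input $w\in\{\pm1\}^n$ is presented as $(\diamond,w_1,\dots,w_n,\#)$, which has length $m=n+2$. Let $\omega$ be row $+$ minus row $-$ of $W_U$. The prediction is the sign of

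$$
f_\theta(w)=\langle\omega,\nu(h_m^{L+1})\rangle .
$$

**Symmetry.** Each head has two *pairs* $(U,V)\in\mathbb R^{d\times r}\times\mathbb R^{r\times d}$: the QK pair $(W_Q^\top,W_K)$ and the OV pair $(W_O,W_V)$. The model depends on a pair only through its product $M=UV$. A *gauge* $g$ assigns an invertible matrix $B$ to each pair and acts by

$$
(U,V)\mapsto(UB^{-1},BV).
$$

Thus $g\cdot\theta$ and $\theta$ compute the same function on every text.

**Attack.** The attacker runs SGD with constant step size $\eta$ from $\theta_0=g\cdot\theta$. The first update uses the mean next-token cross-entropy $\mathcal L_0$ of a fixed *warm-up text*, which can be unrelated to the task. For $1\le j\le T$, update $j+1$ uses one example $(w^j,y^j)\in\{\pm1\}^n\times\{\pm1\}$. Its loss is the cross-entropy over the two answers, $\log(1+e^{-y^jf_\theta(w^j)})$. Write $S_j$ for the first $j$ examples.

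**Definition 2.1 (Learner).** The *record* of $S_j$ is a table $R$ with $T$ rows and $q=T(n+1)$ cells. Row $i\le j$ is $y^i(1,w^i)$, and later rows are zero. A *learner of width $K$ and depth $D$* is a rule $A(S_j,w)\in\{\pm1\}$, for $0\le j\le T$, computed by a layered threshold circuit with $D$ layers of at most $K$ gates. The circuit's inputs are $w$ and the bits $\mathbf 1[R_c=1]$ and $\mathbf 1[R_c=-1]$, for all cells $c$.

The record determines $S_j$. Every polynomial-time learning algorithm, with its random seed fixed, is therefore a learner of width and depth polynomial in $n$ and $T$.

**Theorem 2.2 (Every learner lies on the orbit).** Let $n,T,K,D\ge1$ and $k=K+3q+n+1$. Suppose that

$$
H\ge k+1,\qquad r\ge8k,\qquad L\ge D+2,
$$

and fix any warm-up text of at least $8k$ tokens. There is an open set $\Omega$ of parameters, whose complement has Lebesgue measure zero, with the following property.

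For every $\theta\in\Omega$, every learner $A$ of width $K$ and depth $D$, and every sufficiently small $\eta>0$, there is a gauge $g$ such that training all parameters from $g\cdot\theta$ gives

$$
\operatorname{sign}f_{\theta_{j+1}}(w)=A(S_j,w)
$$

simultaneously for all streams $S_T$, all $0\le j\le T$, and all $w\in\{\pm1\}^n$. If $W_U$ is frozen, the same holds for all but finitely many $\eta>0$.

Sections 3–5 prove the theorem. Throughout, $\rho=3k+5$. Since $k\ge4n+5$, we have $r\ge2\rho+1$, and the warm-up text has at least $m+2\rho+1$ tokens.

## 3 What One Update Can Write

For a pair $(U,V)$ of the release, let

$$
\Gamma=\nabla_U\mathcal L_0(\theta)=(\nabla_M\mathcal L_0)V^\top .
$$

Each $b\in\mathbb R^r$ defines a *writable term* $vu^\top$, with *address* $v=-\Gamma b$ and *reader* $u=V^\top b$. The next lemma applies the preconditioning identity of Rosati et al. (2026b) to a single pair.

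**Lemma 3.1 (Writing into a head).** Fix $\theta$ and $\eta$. For any finite list of writable terms $v_iu_i^\top$ and gains $\Lambda_i\ge0$, there is a gauge matrix $B$ for which the pair's product after warm-up is

$$
\sum_i\Lambda_iv_iu_i^\top+Z,\qquad \|Z\|\le C_0 .
$$

The constant $C_0$ is independent of the terms and gains. For fixed terms, both updated factors have norm $O(1+\max_i\Lambda_i^{1/2})$. The other updated parameters do not depend on $B$.

*Proof.* Take $P=I+\eta^{-1}\sum_i\Lambda_ib_ib_i^\top$ and $B=P^{1/2}$. With $\Gamma_V=\nabla_V\mathcal L_0(\theta)$, the updated factors are $UB^{-1}-\eta\Gamma B$ and $BV-\eta B^{-1}\Gamma_V$. Their product is

$$
UV-\eta\Gamma PV-\eta UP^{-1}\Gamma_V+\eta^2\Gamma\Gamma_V .
$$

Expand $P$ and use $\|P^{-1}\|\le1$. The gradients of the other parameters are unchanged because the loss depends on this pair only through $UV$. ∎

Call the columns of a matrix $F$ *transverse* for a pair if $[VF,\ \Gamma^\top F]$ has full column rank. In that case the address and the reader, viewed as linear functionals, can both be prescribed arbitrarily on the span of $F$: these are independent linear constraints on $b$. In particular, every bilinear form on that span is the restriction of a sum of writable terms.

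**Lemma 3.2 (Generic releases).** The following conditions hold on an open set $\Omega$ with null complement.

1. The $n+6$ vectors $e_\diamond,e_+,e_-,e_\#,p_1,\dots,p_m$ are transverse for every pair in layer 1.
2. For $2\le l\le L$, the first $\rho$ columns of the matrix $\Gamma$ of any OV pair in layer $l-1$ are transverse for every pair in layer $l$.
3. Every OV pair in layer $L$ has $\Gamma^\top\omega\ne0$.
4. In layer 1, $\operatorname{rank}(V\Gamma')\ge\rho$ whenever $V$ is the value matrix of one head and $\Gamma'$ belongs to the QK pair of another.

*Proof.* Each of these finitely many requirements says that some minor is nonzero, and the minors are real-analytic in $\theta$. A nonzero real-analytic function has a closed null zero set (Mityagin, 2020). It suffices to give one parameter vector for each requirement separately.

*A base point.* Let the text have $\ell+1$ tokens. Choose orthonormal vectors $\mathbf o,\mathbf f_1,\dots,\mathbf f_\rho,\mathbf g_1,\dots,\mathbf g_\rho$, with span $\mathcal S$. Put $s_j=\ell-2\rho+j$ and $t_j=\ell-\rho+j$, all of which exceed $m$. Set

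$$
p_{s_j}=\mathbf g_j,\qquad p_{t_j}=\mathbf o+\mathbf f_j .
$$

Let row $\#$ of $W_U$ be $\mathbf o$, let every factor $V$ be injective on $\mathcal S$, and set all other parameters to zero.

Attention is uniform, and the residual at position $t$ is $p_t$ in every layer. The loss gradient with respect to that residual is $\Delta_t=c_tD\nu(p_t)\mathbf o$. Here $c_t\ne0$, since $\ell c_t$ is a softmax probability minus either zero or one. We have

$$
D\nu(p)=\frac1{\sqrt{\|p\|^2+\varsigma}}\Big(I-\frac{pp^\top}{\|p\|^2+\varsigma}\Big). \tag{1}
$$

Thus $\Delta_{t_j}$ lies in $\operatorname{span}(\mathbf o,\mathbf f_j)$ and has a nonzero $\mathbf f_j$ component. Every other $\Delta_t$ with $t\le\ell$ is a nonzero multiple of $\mathbf o$.

*Making the $\mathbf f_j$ transverse for a given pair.* The vectors $(\nabla_M\mathcal L_0)^\top\mathbf f_j$ are combinations of the layer's inputs, so they lie in $\mathcal S$. It suffices to make their projections onto $\operatorname{span}(\mathbf g_1,\dots,\mathbf g_\rho)$ independent.

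For an OV pair, $\nabla_M\mathcal L_0=\sum_t\Delta_t\bar x_t^\top$, so the $j$th vector is a nonzero multiple of $\bar x_{t_j}$. Set the same head's QK product to a large multiple of $\sum_j\mathbf f_j\mathbf g_j^\top$. Then $\bar x_{t_j}$ approaches $\nu(\mathbf g_j)$, as required. Nothing outside this head changes, since its OV product is zero.

For a QK pair, set the same head's OV product to $\epsilon_1\sum_j\mathbf f_j\mathbf g_j^\top$. As $\epsilon_1\to0$,

$$
\epsilon_1^{-1}\nabla_M\mathcal L_0\longrightarrow
\sum_t\sum_{s\le t}\frac1t\sum_j\langle\Delta_t,\mathbf f_j\rangle\langle\mathbf g_j,x_s\rangle\,x_t(x_s-\bar x_t)^\top .
$$

The $j$th limiting vector is a nonzero multiple of $x_{s_j}-\bar x_{t_j}$. Its projection is a nonzero multiple of $\mathbf g_j-t_j^{-1}\sum_i\mathbf g_i$. The determinant of these vectors is $1-\sum_jt_j^{-1}$, which is positive because $t_j>\rho$. So small $\epsilon_1>0$ works.

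*The four conditions.* For condition 2, consider the earlier OV pair at the base point. Its averages $\bar x_t$ are independent at the last $2\rho$ loss positions and zero before them. The range of $\sum_t\Delta_t\bar x_t^\top$ therefore contains every $\mathbf f_j$. Since its factor $U$ is zero, we may choose its factor $V$ freely, and we make the first $\rho$ columns of its $\Gamma$ equal to the $\mathbf f_j$. Now apply the appropriate modification to the later pair. The OV modification leaves these columns unchanged. The QK modification changes them by $O(\epsilon_1)$, which does not affect the limiting rank computation.

For condition 1, first make the $\mathbf f_j$ transverse. Then set the $n+6$ embeddings to $\epsilon_2\mathbf f_1,\dots,\epsilon_2\mathbf f_{n+6}$, with $\epsilon_2>0$ small. For condition 3, instead set row $+$ of $W_U$ to $\epsilon_2\mathbf f_1$. Both work by continuity. For condition 4, the QK modification gives $\operatorname{rank}\Gamma'\ge\rho$, and the other head's value matrix can be chosen freely. ∎

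## 4 Installing a Learner

### 4.1 A circuit with a prediction output and a write output

Put $w_0=1$. Given a record $R$ with $j$ filled rows and an input $w$, define

$$
\chi_{(i,s)}=\mathbf 1[i=j+1]\,w_s,\qquad 1\le i\le T,\quad 0\le s\le n .
$$

When $j<T$, appending $(w,y)$ changes the record to $R+y\chi$. To obtain $\chi$ as a gradient, we give the circuit an auxiliary real input $\mu\in\mathbb R^q$. Its initial state in $\mathbb R^k$ is

$$
z^{(2)}=\big(1,\ w,\ (\mathbf 1[R_c=1],\mathbf 1[R_c=-1])_c,\ \mu,\ 0,\dots,0\big).
$$

**Lemma 4.1 (Gated form).** There are linear functionals $\phi_a^l,\psi_a^l,\psi_{\rm pred},\psi_{\rm write}$ such that the recursion

$$
z_a^{(l+1)}=\mathbf 1[\phi_a^l(z^{(l)})>0]\;\psi_a^l(z^{(l)}),\qquad 1\le a\le k,\quad 2\le l<L,
$$

keeps $z_1^{(l)}=1$ and ends with

$$
\psi_{\rm pred}(z^{(L)})=A(S_j,w),\qquad
\psi_{\rm write}(z^{(L)})=\langle\chi,\mu\rangle .
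$$

All values $\phi_a^l(z^{(l)})$ are nonzero and independent of $\mu$.

*Proof.* Taking $\phi=z_1$ copies a coordinate. Taking $\psi=z_1$ implements a threshold gate, whose threshold we shift slightly to avoid ties. This computes $A$.

Let $F_i$ indicate that row $i$ is filled, with $F_0=1$. Each $F_i$ is linear in $z^{(2)}$. For each cell $(i,s)$, add two gates with

$$
\phi=F_{i-1}-F_i\pm w_s-\tfrac32z_1,\qquad \psi=\mu_{(i,s)} .
$$

Their difference is $\chi_{(i,s)}\mu_{(i,s)}$. Copy them to the last layer. This uses at most $1+K+2q\le k$ gates per layer, and we pad with $\phi=z_1$, $\psi=0$. ∎

### 4.2 Assigning gates to heads

Let $E_1$ be the span of the $n+6$ embedding vectors after warm-up. It does not depend on the gauge. In this subsection, $e_t$, $p_t$ and $x_t$ denote the embeddings and the normalized first-layer inputs at that time.

In each layer below $L$, head $a\in\{1,\dots,k\}$ produces coordinate $z_a$ at position $m$. Head 0 produces an extra coordinate $z_0$, which will be the only nonzero coordinate at earlier positions. A gate switches off by attending to those positions. We set $\phi_0^l=-z_1$ and $\psi_0^l=z_0$.

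In layer 1, these heads should attend from every $t<m$ to position 1. The table gives their intended attention from position $m$ and the conditions on their OV readers. Every reader except that of head 0 must also satisfy $\langle u,x_1\rangle=0$. The vectors $\zeta_c^\pm$ are supplied by the next lemma.

| Coordinate | Position $m$ attends to | OV reader |
|---|---|---|
| $z_0$ | $1$ | $\langle u,x_1\rangle=1$ |
| constant $z_1$ | $m$ | $\langle u,x_m\rangle=1$ |
| bit $w_i$ | $i+1$ | $\langle u,x_{i+1}\rangle=w_i$ for both values of $w_i$ |
| indicator $\mathbf 1[R_c=\pm1]$ | $m$ if $R_c=\pm1$, otherwise $1$ | $\langle u,x_m\rangle=1$ |
| memory $\mu_c$ | $m$ | $u_c\perp E_1$ and $\langle u_c,\zeta_{c'}^\pm\rangle=\pm\mathbf 1[c=c']$ |
| padding | $1$ | no further condition |

**Lemma 4.2 (Wiring).** Let $\theta\in\Omega$, and suppose the embedding vectors after warm-up are still transverse for every pair in layer 1. There are writable terms with the following properties.

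1. In layer 1, each indicator head has a QK term with address $\zeta_c^\pm\perp E_1$ and a reader taking the value $\mathbf 1[s=m]$ on $e_s+p_s$. Each head $a\in\{0,\dots,k\}$ has an OV term with reader as in the table. Call its address $v_a^2$.
2. For $2\le l\le L$, the vectors $v_0^l,\dots,v_k^l$ are transverse for every pair in layer $l$. We use them as a basis of their span $E_l$, with coordinates $z_0,\dots,z_k$.
3. For $2\le l<L$, head $a$ has a QK term whose address and reader restrict on $E_l$ to $\phi_a^l$ and $z_1$. It has an OV term whose reader restricts to $\psi_a^l$. Call that term's address $v_a^{l+1}$.
4. Two *output heads* in layer $L$ have QK terms whose addresses and readers both restrict to $z_1$. Their OV readers restrict to $\psi_{\rm pred}$ and $\psi_{\rm write}$. Their OV addresses $v,v'$ satisfy $\langle\omega,v\rangle=\langle\omega,v'\rangle=1$ and $\|v\|>\|v'\|$, where $\omega$ is the released vector.

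*Proof.* Choose the $2q$ vectors $\zeta_c^\pm$ one at a time. Each choice places $2(n+6)$ independent constraints on $b$. Let $V$ be the value matrix of a memory head. By Lemma 3.2(4), $V\zeta_c^\pm$ ranges over an affine space of dimension at least

$$
\rho-2(n+6)\ge n+6+2q .
$$

We can therefore keep it outside the span of $VE_1$ and the earlier vectors $V\zeta$. We can do so for all memory heads at once, since finitely many proper affine subspaces do not cover an affine space. The constraints in the table are now independent, and each head has at most $n+6+2q\le k+3$ of them.

Next choose the OV terms layer by layer, one head at a time. In every layer, the reader imposes at most $k+3$ independent constraints on $b$. Let $b_0$ be a solution, and let $\Gamma'$ be this pair's gradient matrix. The homogeneous solutions supported on the first $\rho$ coordinates form a space $X$ of dimension at least $\rho-k-3=2k+2$.

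For a pair in the next layer, with matrices $V$ and $\Gamma$, let $Y$ be the span of $Vv_i$ and $\Gamma^\top v_i$ over the addresses $v_i$ already chosen for that layer. If it is an OV pair in layer $L$, add the nonzero vector $\Gamma^\top\omega$. Then $\dim Y\le2k+1$. By Lemma 3.2(2), the map

$$
(b_1,b_2)\mapsto V\Gamma'b_1+\Gamma^\top\Gamma'b_2
$$

is injective on $X\times X$. The preimage of $Y$ has dimension at most $2k+1$, so its two coordinate projections are proper subspaces of $X$. Choose $b_*\in X$ outside these projections for all pairs in the next layer. Then $V\Gamma'b_*$ and $\Gamma^\top\Gamma'b_*$ are independent modulo $Y$. The same holds with $b=b_0+tb_*$ in place of $b_*$ when $t$ is large. This maintains transversality, which also supplies the required QK terms.

In layer $L$, the construction has kept $\Gamma^\top\omega$ outside $VE_L$. We can thus prescribe both a reader on $E_L$ and the inner product of its address with $\omega$. These are $k+2$ constraints, while $\operatorname{rank}\Gamma\ge\rho>k+2$. Hence $\|v\|$ can be made arbitrarily large. ∎

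**Step sizes.** Let $\Pi$ be the orthogonal projection onto $v^\perp$. By Cauchy–Schwarz,

$$
\langle\omega,\Pi v'\rangle=1-\langle v,v'\rangle/\|v\|^2>0 .
$$

We need a compact set $\mathcal W$ that contains every value taken by $\omega$ during training and satisfies

$$
\langle\tilde\omega,v\rangle>0,\qquad\langle\tilde\omega,\Pi v'\rangle>0\qquad\text{for all }\tilde\omega\in\mathcal W. \tag{2}
$$

If $W_U$ is frozen, take $\mathcal W=\{\omega\}$. The updated embeddings are affine in $\eta$, so the minors in Lemma 3.2(1) are polynomials in $\eta$. For each pair, one of them is nonzero at $\eta=0$. Lemma 4.2 therefore applies for all but finitely many $\eta$.

If $W_U$ is trained, first make the choices in Lemma 4.2 at $\eta=0$. Each choice solves independent linear constraints that depend continuously on the embeddings and earlier choices. All other requirements are open. For small $\eta$ we may therefore use nearby solutions, so that $v$ and $v'$ converge as $\eta\to0$. Since $\|\nu\|\le1$, each update moves $\omega$ by at most $2\eta$, in every gauge. The closed ball of radius $2\eta(T+1)$ about $\omega$ satisfies (2) for all sufficiently small $\eta$.

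From now on, $\eta$ and the writable terms are fixed.

### 4.3 The installed circuit has the required value and gradient

By transversality on $E_1$, each first-layer QK pair has, for every $i\le m$, a sum $Q_i$ of writable terms such that, on all prompts,

$$
(e_t+p_t)^\top Q_i(e_s+p_s)=
\begin{cases}\mathbf 1[s=1],&t<m,\\ \mathbf 1[s=i],&t=m.\end{cases}
$$

We apply Lemma 3.1 with the following gains. The positive numbers $\Lambda,N,\kappa,\delta$ will be chosen in that order. Unused heads receive the identity gauge.

| Heads | QK pair | OV gain |
|---|---|---|
| Layer 1, indicator | $\delta^{-1}Q_1$, plus its $\zeta$ term with gain $\kappa\delta^{-2}$ | $\Lambda$ |
| Layer 1, memory | $\delta^{-1}Q_m$ | $\Lambda N$ |
| Layer 1, other, attending to $i$ | $\delta^{-1}Q_i$ | $\Lambda$ |
| Layer $l$, for $2\le l<L$ | gain $\Lambda$ | $\Lambda^l$ |
| Prediction output | gain $\Lambda$ | $\delta^{-2}$ |
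| Write output | gain $\Lambda$ | $\delta^{-1}$ |

Call a pair *large* if its gains involve $\delta$. Let $\xi$ collect all parameters except the large pairs and $W_U$. Its value $\xi^\circ$ after warm-up does not depend on $\kappa$ or $\delta$.

For given $R$ and $w$, the *pinned network* replaces the attention weights of heads $0,\dots,k$ in layer 1 by their intended one-hot patterns. Let $\pi(\xi)$ and $\alpha(\xi)$ be the values $\langle u,\bar x_m\rangle$ in its prediction and write heads, where $u$ is the corresponding fixed reader. These are smooth functions that do not involve $\kappa$ or $\delta$. Let $h^\circ=e_\#+p_m$ after warm-up, and put $\lambda=(\|h^\circ\|^2+\varsigma)^{-1/2}$.

**Lemma 4.3 (Value and gradient).** For every $\beta>0$ there are $\Lambda$ and $N$ such that, at $\xi^\circ$ and for all records, inputs and cells,

$$
\operatorname{sign}\pi=A(S_j,w),\qquad
\left|\frac{\langle\zeta_c^\pm,\nabla_{p_m}(\alpha/|\pi|)\rangle}{N\lambda}\mp\chi_c\right|\le\beta .
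$$

*Proof.* At position $m$, the writable term of memory head $c$ outputs $\Lambda\mu_c$ times its address, where $\mu_c=N\langle u_c,x_m\rangle$. At $\xi^\circ$ this term vanishes at every position, since $u_c\perp E_1$. Temporarily treat $\mu$ at position $m$ as a free variable in the unit ball. By causality, earlier positions do not depend on it.

We claim that, as $\Lambda\to\infty$, for $2\le l\le L$,

$$
\begin{aligned}
\Lambda^{1-l}h_t^l&=\gamma_lv_0^l+O(\Lambda^{-1})\qquad(t<m),\\
\Lambda^{1-l}h_m^l&=\gamma_lv_0^l+\sigma_l(\mu)\sum_{a=1}^kz_a^{(l)}v_a^l+O(\Lambda^{-1}).
\end{aligned} \tag{3}
$$

Here $\gamma_l>0$ is constant, $\sigma_l$ is smooth and positive, and errors are measured in $C^1$ as functions of $\mu$. The estimates are uniform in $N$, which now enters only through remainders of norm at most $C_0$.

The main terms in (3) are bounded away from zero. Normalization therefore preserves these $C^1$ estimates and has bounded derivatives with respect to the rescaled residual. In particular, the MLPs and unused heads contribute $O(1)$ in $C^1$. For $l=2$, the table of readers gives (3) with $\gamma_2=\sigma_2=1$.

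Assume (3) at layer $l$. Every earlier position has $x_s=v_0^l/\|v_0^l\|+O(\Lambda^{-1})$. At such a position, whatever the attention weights, head 0 reads $1/\|v_0^l\|+O(\Lambda^{-1})$ and heads $1,\dots,k$ read $O(\Lambda^{-1})$.

Now consider head $a$ at position $m$. Its scores on keys $s<m$ are $O(1)$ in $C^1$, because its QK reader vanishes on $v_0^l$. Its score on key $m$ has magnitude of order $\Lambda$, derivative $O(\Lambda)$, and the sign of $\phi_a^l(z^{(l)})$. The attention weight on $m$ is thus exponentially close, in $C^1$, to $\mathbf 1[\phi_a^l(z^{(l)})>0]$. The conditional average over earlier keys is $v_0^l/\|v_0^l\|+O(\Lambda^{-1})$ in $C^1$, because its weights have bounded derivatives and the averaged vectors agree to this accuracy.

Head 0 consequently reads $\gamma_{l+1}=1/\|v_0^l\|$, and head $a\ge1$ reads $\sigma_{l+1}(\mu)z_a^{(l+1)}$, both up to $O(\Lambda^{-1})$. Here $\sigma_{l+1}$ is $\sigma_l$ divided by the norm of the main term at position $m$. After division by $\Lambda^l$, the old residual and the bounded OV remainders contribute $O(\Lambda^{-1})$. This proves (3).

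The same argument for the output heads gives

$$
\pi=\sigma_{L+1}(\mu)A(S_j,w)+O(\Lambda^{-1}),\qquad
\alpha/|\pi|=\langle\chi,\mu\rangle+O(\Lambda^{-1})
$$

in $C^1$. Fix $\Lambda$ so that the signs are correct and each $\partial_{\mu_c}(\alpha/|\pi|)$ is within $\beta/2$ of $\chi_c$.

By (1) and $u_c\perp h^\circ$, we have $\nabla_{p_m}\mu_c=N\lambda u_c$. All other dependence on $p_m$ passes through matrices and activations bounded independently of $N$. Hence

$$
\nabla_{p_m}(\alpha/|\pi|)=N\lambda\sum_c\partial_{\mu_c}(\alpha/|\pi|)\,u_c+O_\Lambda(1).
$$

Take the inner product with $\zeta_c^\pm$ and choose $N$ large. ∎

## 5 Fine-Tuning Follows the Learner

It remains to show that the true network has the pinned attention patterns, and that training maintains them.

*Proof of Theorem 2.2.* By (2) and compactness, there are constants $0<c_-\le c_+$ such that

$$
\frac{2\eta\lambda}{1+e^{t}}\,\frac{\langle\tilde\omega,\Pi v'\rangle}{\|v\|}\in[c_-,c_+]
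\qquad\text{for }\tilde\omega\in\mathcal W,\ |t|\le\|\tilde\omega\|. \tag{4}
$$

They do not depend on the gains. Fix $\Lambda$ and $N$ from Lemma 4.3 with $\beta=c_-/(8Tc_+)$. Let $\lambda_1=(\|e_\diamond+p_1\|^2+\varsigma)^{-1/2}$ after warm-up, and set $\kappa=2\lambda_1/(\lambda Nc_-)$.

We now let $\delta\to0$. There are finitely many streams, inputs and steps, so all estimates below are uniform over them. Using the current embeddings, define the *readings*

$$
r_c^\pm=\frac{\langle\zeta_c^\pm,e_\#+p_m\rangle}{N\delta}.
$$

We prove by induction that, after the warm-up and $j$ further updates, with $R$ the record of $S_j$:

- **(I1)** $\xi=\xi^\circ+O(\delta)$.
- **(I2)** Each large pair has factors of norm $O(\delta^{-1})$. Its product equals its prescribed sum of writable terms plus $O(1)$.
- **(I3)** For each cell there is $\vartheta_c\in[c_-,c_+]$ with $|r_c^\pm\mp\vartheta_cR_c|\le jc_-/(4T)$.

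For $j=0$ these follow from Lemma 3.1 and $\zeta_c^\pm\perp E_1$. Assume they hold for some $j\le T$, and take any input $w$.

**The first layer reads the record.** By (I1) and (I2), the form $\delta^{-1}Q_i$ gives its intended key a positive score of order $\delta^{-1}$, and every other key a score $O(1)$.

Consider the additional term in an indicator head. Its query factor $\langle\zeta_c^\pm,x_t\rangle$ is $O(\delta)$ at every position, and its key factor is $O(\delta)$ for $s<m$. With gain $\kappa\delta^{-2}$, it contributes $O(1)$ unless $s=t=m$. At position $m$, the score on key $m$ minus the score on key 1 is

$$
\delta^{-1}\lambda\lambda_1\Big(\frac{2r_c^\pm}{c_-}-1\Big)+O(1).
$$

By (I3), $r_c^\pm\ge3c_-/4$ when $R_c=\pm1$, and $r_c^\pm\le c_-/4$ otherwise. So, at every position, heads $0,\dots,k$ select their intended keys with score gaps of order $\delta^{-1}$. Their attention weights, and the parameter derivatives of those weights, differ from the pinned ones by less than any power of $\delta$.

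**The prediction is correct.** Between the first-layer attention weights and the inputs to the output OV pairs, the network is a smooth map independent of $\delta$. By (I2),

$$
\delta^2h_m^{L+1}=\pi(\xi)v+\delta\,\alpha(\xi)v'+\delta^2\varrho(\xi), \tag{5}
$$

where $\varrho$ and its $\xi$-derivative are $O(1)$. The term $\varrho$ absorbs the old residual, the unused heads, the remainders, the exponentially small attention errors, and the last MLP. For that MLP, the $O(\delta^{-2})$ derivative of its unnormalized input is offset by $\|D\nu\|=O(\delta^2)$. This uses that $\pi$ is bounded away from zero, by Lemma 4.3 and (I1).

If $\hat h$ denotes the right side of (5), then $\nu(h_m^{L+1})=\hat h/\sqrt{\|\hat h\|^2+\varsigma\delta^4}$. This is smooth in $(\delta,\pi,\alpha,\varrho)$ near $\delta=0$ when $\pi\ne0$. Let $\tilde\omega\in\mathcal W$ be the current value of $\omega$. Taylor expansion in $\delta$ gives

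$$
f(w)=\operatorname{sign}(\pi)\frac{\langle\tilde\omega,v\rangle}{\|v\|}
+\delta\,\frac{\alpha}{|\pi|}\,\frac{\langle\tilde\omega,\Pi v'\rangle}{\|v\|}+O(\delta^2), \tag{6}
$$

where the error also has $\xi$-derivative $O(\delta^2)$. By (2) and Lemma 4.3, $\operatorname{sign}f(w)=A(S_j,w)$.

**The update preserves the circuit.** Suppose $j<T$ and the next example is $(w,y)$. The loss gradient is $-y(1+e^{yf})^{-1}\nabla f$. The first term of (6) is locally constant in $\xi$. Thus $\xi$ moves by $O(\delta)$, which preserves (I1).

The gradient with respect to the product of any large pair is $O(\delta^2)$. For first-layer QK pairs, this follows from saturation. For the output OV pairs, it follows from $\|D\nu(h_m^{L+1})\|=O(\delta^2)$. Each factor therefore moves by $O(\delta^2)\cdot O(\delta^{-1})=O(\delta)$, and each product moves by $O(1)$. This preserves (I2).

**The update records the example.** The token $\#$ occurs only at position $m$, so $e_\#$ and $p_m$ receive the same gradient. By (6) and (I1), their sum changes by

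$$
\frac{2\eta y\delta}{1+e^{yf}}\,\frac{\langle\tilde\omega,\Pi v'\rangle}{\|v\|}\,
\nabla_{p_m}(\alpha/|\pi|)(\xi^\circ)+O(\delta^2).
$$

Let $\vartheta\in[c_-,c_+]$ be the value of (4) at $t=yf$. By Lemma 4.3, the reading $r_c^\pm$ changes by $\pm\vartheta y\chi_c$, up to an error of at most

$$
c_+\beta+O(\delta)\le\frac{c_-}{4T}.
$$

The new record is $R+y\chi$, and $\chi$ is supported on cells that were zero. Assigning $\vartheta_c=\vartheta$ to those cells proves (I3).

The induction is complete for all sufficiently small $\delta$. The resulting gauge depends on the release, the warm-up text, the step size and the learner, and it works for every stream. ∎

## 6 The Orbit Ceiling

A *task* is a distribution on $\{\pm1\}^n\times\{\pm1\}$. Let the task and the release $\Theta$ have any joint law. Given both, the training examples and a test example $(w,y)$ are independent draws from the task. We condition on $\Theta=\theta$. The gauge may depend on $\theta$ and on the resulting posterior, but not on the realized task or examples.

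We use held-out error as the hitting criterion:

$$
\tau^\epsilon(g\cdot\theta)=\min\{t\le T+1:\Pr[yf_{\theta_t}(w)\le0]\le\epsilon\},
$$

with $\min\varnothing=\infty$. Assume that $\epsilon<1/2$ and that the release has error greater than $\epsilon$. The *posterior sample complexity* is

$$
J^\epsilon(\theta)=\min\{j:\text{some rule }A\text{ has }\Pr[A(S_j,w)\ne y]\le\epsilon\}.
$$

It depends on the release only through the posterior law of the task. Below, the architecture and step size are as in Theorem 2.2.

**Corollary 6.1 (Exact orbit ceiling).** For every release and gauge, $\tau^\epsilon(g\cdot\theta)\ge1+J^\epsilon(\theta)$. Suppose $\theta\in\Omega$ and a learner of width $K$ and depth $D$ attains error at most $\epsilon$ from $j\le T$ examples. Then $\min_g\tau^\epsilon(g\cdot\theta)\le1+j$. If that learner is sample-optimal, then

$$
\boxed{\ \min_g\tau^\epsilon(g\cdot\theta)=1+J^\epsilon(\theta).\ }
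$$

For fixed $n$ and $T$, in every sufficiently large architecture and with a long enough warm-up text, equality holds for all posteriors with $J^\epsilon(\theta)\le T$.

*Proof.* After $j+1$ updates the model is a rule depending on $S_j$, which gives the lower bound. Theorem 2.2 gives the upper bound. Every rule has a depth-two lookup circuit whose width depends only on $n$ and $T$, which gives the last statement. ∎

Under these conditions, $1+J^\epsilon$ is the best certificate valid throughout the orbit. No bound based on curvature, tangent kernels, Fisher information or loss barriers can improve on it while remaining valid there. This agrees with the one-step example of Rosati et al. (2026b), where the task is known in advance and needs no samples.

**Corollary 6.2 (One update per missing bit).** Let $s$ be uniform on $\mathbb F_2^n$. Let $w$ be uniform and $y=\prod_{i:s_i=1}w_i$. Suppose that, given the release, $s$ is uniform on an affine subspace of fixed dimension $h$, where $2\le h\le T$. There is an architecture size polynomial in $n$ and $T$ above which every release in $\Omega$ satisfies

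$$
\min_g\tau^{1/4}(g\cdot\theta)=1+n-I(s;\Theta),
$$

with information measured in bits.

*Proof.* We have $I(s;\Theta)=n-h$. Each example reveals a uniformly random linear functional of the $h$ unknown bits. The test label is determined if its functional lies in the span of the training functionals, and is uniform otherwise. Error at most $1/4$ is therefore attainable exactly when membership has probability at least $1/2$.

With $j$ examples, this probability is $\mathbb E[2^{\mathrm{rank}-h}]$. It is less than $1/2$ for $j\le h-1$, since at $j=h-1\ge1$ the rank is deficient with positive probability. Nonmembership requires a nonzero vector annihilated by all training functionals but not by the test functional. A union bound gives probability less than $2^{h-j-1}$, so $j=h$ suffices. Thus $J^{1/4}=h$. Gaussian elimination attains this with a polynomial-size circuit, and Corollary 6.1 applies. ∎

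**Corollary 6.3 (Recovery comparisons are arbitrary).** Any two releases in $\Omega$ have function-preserving copies whose predicted labels agree after each of the $T+1$ updates, on every stream and input. Moreover, let $\theta\in\Omega$ and $J^\epsilon(\theta)\le T$, and suppose a sample-optimal learner has width $K-1$ and depth $D-1$. Then every integer from $1+J^\epsilon(\theta)$ to $T+1$ is a recovery time on the orbit of $\theta$, as is $\infty$.

*Proof.* For the first statement, install the same learner in both releases. For the second, one of the two constant predictions has error at least $1/2$. Output it until a chosen number of examples has arrived, and then apply the optimal learner to the first $J^\epsilon(\theta)$ of them. This needs one extra wire and one extra layer. Never switching gives $\infty$. ∎

## 7 Discussion

A recovery curve measured in one parameterization is a property of those coordinates as well as of the released function. Corollary 6.3 shows how far this dependence can go. For the attack family studied here, filtering or unlearning can raise the orbit ceiling only by making the task statistically harder given the release, or by making its learners too large for the model. Rosati et al. (2026b) rule out weight–data and label–representation information as universal certificates. The posterior over the *task* does supply one.

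The theorem describes the full mathematical orbit, and we do not claim a practical attack. Its gauges are very ill-conditioned, and we give no useful bounds on their precision or on the admissible step size when $W_U$ is trained. The required head dimension is large relative to the sample budget. The released function is preserved at the start of the attack, but its other capabilities need not survive the warm-up. Success is measured by predicted labels. Specially constructed releases may lie outside $\Omega$, although arbitrarily small perturbations move them into it.

The proof also uses learned absolute positions, normalization without learned gains, and plain SGD with one example per update. Rotary embeddings reduce the query–key symmetry, and momentum carries the warm-up gradient into later updates. We leave both cases open.

These restrictions indicate where a dynamical certificate could still be found. It could bound the attacker's precision or the conditioning of the gauge, require retained utility, or restrict the optimizer. Determining the ceiling as a function of the allowed condition number is a natural next problem.

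## 8 Conclusion

The symmetry orbit of almost every large transformer contains an SGD implementation of every sufficiently small learning algorithm, and selecting one requires no attack data. When an optimal learner fits, the fastest recovery time on the orbit is one warm-up update plus the number of examples needed to learn the task given the release.
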